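\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\JJ}{\mathcal{J}_0}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rem}{\mathrm{rem}}
\allowdisplaybreaks

\title{Limits of inference on the counterfactual mean survival time\\
based on left-truncated data with short follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed entry can identify an entire survival distribution even when each participant is
followed only briefly. We ask whether some distribution of entry times then allows the
counterfactual mean survival time to be estimated at the parametric rate, if truncation may
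depend on covariates. Learning the tail of the survival distribution calls for late entry,
whereas learning the covariate distribution calls for early entry. For finitely many strata and
eventually monotone hazards $\lambda$, we show that both demands can be met if and only if
$\int^\infty\{Ee^{\lambda(t)D}\}^{-1/2}dt<\infty$ in each relevant stratum, where $D$ is the
length of follow-up. Exponential, gamma and log-normal survival times fail this test. When the
hazards have positive finite limits, the best minimax rate under a fixed entry distribution is
$(\log n/n)^{1/2}$, and it is polynomially slower if strata with different limits share an entry
distribution. If the entry distribution may vary with $n$, the best rate is
$n^{-1/2}\log\log n$, and we find its exact constant. A single estimator attains all these rates.
\end{abstract}

\section{Introduction}\label{s:intro}

The mean time from the onset of a disease until death is a natural summary of prognosis, and
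economic evaluations of a treatment usually require it. A study that follows new cases for a few
years cannot identify this mean. A prevalent cohort study can. Its participants are recruited at
varying times after onset, so that short periods of follow-up, laid end to end, reveal the hazard
on the whole time axis.

\citet{morenz} developed debiased machine learning methods for summaries of a counterfactual
survival distribution under covariate-dependent left truncation and right censoring. In their
concluding remarks, they observe that truncation can restore identification of the right tail
when censoring acts on time since entry. Their inferential results do not cover the mean in this
situation, because they require a bounded kernel and an entry distribution whose support ends
while the survival probability is still positive. This leaves a natural question: once truncation
has restored identification of the mean, is there any entry distribution under which it can be
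estimated at rate $n^{-1/2}$?

The difficulty is that the estimand has two ingredients. Suppose that, within a stratum, survival
and entry times have exponential tails with rates $\theta$ and $\beta$. The stratum-specific mean
has a finite variance bound only if enough people enter late, that is, if $\beta<\theta$. The size
of the stratum in the target population is recovered by weighting each participant by the inverse
probability of surviving to entry. These weights have finite variance only if few people enter
late, that is, if $\beta>\theta$. One might hope that a more carefully chosen entry distribution
escapes this conflict.

We determine when it does. We first bound the asymptotic variance of \citet{morenz} from below by
a quantity that depends on the entry distribution only through the probability of being sampled.
For finitely many strata, we then give a necessary and sufficient condition for the existence of
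an entry distribution that permits the parametric rate. For asymptotically constant hazards, which
fail this condition, we find the best attainable minimax rates. One consequence is that allowing
for covariate-dependent truncation can cost a power of $n$ even when truncation does not in fact
depend on covariates.

The closest inferential results, besides those of \citet{morenz}, are due to \citet{wang24a,wang24b}.
They also assume a bounded kernel and a survival probability bounded away from zero on the support
of the entry time. Results on the whole line are classical when there is no covariate adjustment;
see \citet{gill} for censored data, and \citet{woodroofe} and \citet{stute} for truncated data. The
integrability condition on the weights is familiar from estimation of the truncation probability
\citep{keiding,he}. \citet{ding} showed that the mean can be estimated consistently from short
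follow-up in a linear model with an unbounded covariate. That identification from a tail can lead
to slow rates governed by relative tail weights is known from \citet{chamberlain} and \citet{khan}.
In our problem, a single tail faces two opposing requirements. To our knowledge, neither this
conflict nor minimax rates optimized over the entry distribution have been studied.

Section~\ref{s:setup} describes the model, and Section~\ref{s:bound} gives the variance
inequality. We define the estimator in Section~\ref{s:est} and state the minimax results in
Section~\ref{s:inf}. Examples and remarks follow in Sections~\ref{s:ex} and~\ref{s:concl}. Proofs
are collected in the Appendix.

\section{Statistical setup and identification}\label{s:setup}

\subsection{Notation}

In the target population, let $Z$ denote baseline covariates, $A$ a binary exposure, $T$ the event
time, $W\geq0$ the entry time and $D$ the potential length of follow-up. The data are $n$
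independent copies of $O:=(Y,\Delta,W,A,Z)$ drawn conditionally on $T\geq W$, where
$Y:=\min(T,W+D)$ and $\Delta:=I(T\leq W+D)$. We write $P_X$ for the target distribution, $P$ for
the distribution of $O$, and $\alpha:=P_X(T\geq W)$.

We call a value $j=(a,z)$ of $(A,Z)$ a \emph{stratum} and denote its target distribution by $J$.
Within stratum $j$, the event time has distribution function $F_j$, survival function $S_j$ and
cumulative hazard $\Lambda_j$, and $E_j$ denotes expectation over $D$. The entry time has target
distribution $G_j$, with $\bar G_j(u):=G_j(u,\infty)$. We call $G:=(G_j)_j$ the \emph{entry
distribution}. Fixing an exposure level $a_0$, we assume throughout that:
\begin{enumerate}[({A}1)]\itemsep0pt
\item $T$, $W$ and $D$ are mutually independent given $(A,Z)$, and
$\pi(z):=P_X(A=a_0\,|\,Z=z)>0$;
\item $0<D\leq d$ for a constant $d<\infty$;
\item in each stratum, $T$ has a hazard function $\lambda_j$, a finite mean $m_j$, and $S_j(t)>0$
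for all $t$.
\end{enumerate}
For a nondecreasing right-continuous kernel $\varphi$, the estimand, assumed finite, is
\[
\psi:=E_X\{\mu(Z)\},\qquad \mu(z):=\int\varphi\,dF_{(a_0,z)}.
\]
Under the usual causal conditions, $\psi$ is the mean of $\varphi$ at the counterfactual event time
$T(a_0)$. Taking $A$ degenerate gives a marginal mean. Outside Section~\ref{s:bound}, we take
$\varphi(t)=t$. We let $\JJ$ be the set of strata with $a=a_0$, and for $j=(a,z)$ we define
\begin{gather*}
\xi_j:=\mu(z)-\psi,\qquad \chi_j:=\frac{I(a=a_0)}{\pi(z)},\qquad
L_j(u):=\int_u^\infty S_j\,d\varphi,\\
r_j(u):=P_X(W<u\leq W+D\,|\,A=a,Z=z).
\end{gather*}

\subsection{Identification}

The observable distributions of entry and of being at risk are
\begin{equation}\label{eq:obs}
P(dj,dw)=\alpha^{-1}S_j(w)\,G_j(dw)\,J(dj),\qquad
P(dj,\,W<u\leq Y)=\alpha^{-1}S_j(u)\,r_j(u)\,J(dj).
\end{equation}
Given the stratum and the entry time,
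$M(t):=\Delta I(Y\leq t)-\int_0^tI(W<u\leq Y)\,\Lambda_j(du)$ is a martingale. Hence $\lambda_j$ is
identified wherever $r_j>0$. If each $G_j$ has a positive density on $(0,\infty)$, then each $S_j$
is identified on the whole line, however small $d$ is. Dividing the first expression in
\eqref{eq:obs} by $S_j(w)$ and normalizing then identifies $J$, and therefore $\psi$.

\section{Study of the efficiency bound}\label{s:bound}

By \eqref{eq:obs}, the efficient influence function in Theorem 1 of \citet{morenz} can be written,
for an observation in stratum $j$, as
\begin{equation}\label{eq:eif}
\phi(O)=\alpha\left\{\frac{\xi_j}{S_j(W)}
+\int\frac{\xi_j\bar G_j-\chi_jL_j}{S_jr_j}\,dM\right\}.
\end{equation}
Its two terms are orthogonal, so its variance is
\begin{equation}\label{eq:var}
\sigma^2=\alpha\int\left\{\xi_j^2\int\frac{dG_j}{S_j}
+\int\frac{(\xi_j\bar G_j-\chi_jL_j)^2}{S_jr_j}\,d\Lambda_j\right\}J(dj).
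\end{equation}
With the convention $0/0=0$, this formula defines $\sigma^2\in[0,\infty]$ for every $G$. The first
term in braces penalizes a heavy entry tail, and the second penalizes a light one. To measure the
conflict, we use the nonincreasing function
\[
\rho_j(t):=\inf_{0\leq s\leq t}\left[E_j\left\{\frac{S_j(s)}{S_j(s+D)}\right\}\right]^{-1/2}\in(0,1].
\]

\begin{thm}\label{thm:ineq}
Under (A1)--(A3), for any covariate distribution and any entry distribution,
\[
\sigma^2\ \geq\ \frac45\,\alpha\,E_X\left\{|\mu(Z)-\psi|
\int F_{(a_0,Z)}\,\rho_{(a_0,Z)}\,d\varphi\right\}.
\]
\end{thm}

If the hazards are bounded by $\bar\lambda$, then $\rho_j\geq e^{-\bar\lambda d/2}$. In that case
$\sigma^2=\infty$ for every unbounded kernel and every $G$, unless $\mu(Z)$ is constant. The
inequality also applies to the restricted mean, with $\varphi(t)=\min(t,\tau)$, for which it gives
\[
\sigma^2\ \geq\ \tfrac45\,\alpha\,e^{-\bar\lambda d/2}\,E_X\big[\,|\mu(Z)-\psi|\,\{\tau-\mu(Z)\}\big].
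\]
For fixed $\alpha$, this bound grows linearly in $\tau$, even over ranges in which the estimand
barely changes.

\section{Proposed estimation procedure}\label{s:est}

From here on, $\varphi(t)=t$, and we also assume that:
\begin{enumerate}[({A}1)]\setcounter{enumi}{3}
\item there are finitely many strata, with probabilities $J_j>0$, and $\xi_j\neq0$ for each $j$.
\end{enumerate}
With finitely many strata, no smoothing over covariates is needed, so any slow rate is due to the
tails alone.

Let $\bar Y_j(u)$ be the number of participants in stratum $j$ with $W<u\leq Y$, and let $N_j(u)$
count their observed events up to time $u$. With $k_n:=50\log n$, define
\[
\tau_{j,n}:=\inf\{u>0:\bar Y_j(u)<k_n\},\qquad
S_{j,n}(t):=\exp\left(-\int_0^{t\wedge\tau_{j,n}}\frac{dN_j}{\bar Y_j}\right).
\]
We estimate the stratum means, the unnormalized stratum weights and $\psi$ by
\[
m_{j,n}:=\int_0^{\tau_{j,n}}S_{j,n}(t)\,dt,\qquad
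\Gamma_{j,n}:=\frac1n\sum_{i:(A_i,Z_i)=j}\frac{I(W_i\leq\tau_{j,n})}{S_{j,n}(W_i)},\qquad
\psi_n:=\frac{\sum_{a,z}\Gamma_{(a,z),n}\,m_{(a_0,z),n}}{\sum_{a,z}\Gamma_{(a,z),n}}.
\]
The ingredients are known. Inverse survival weighting appears in \citet{wang91}, \citet{chan} and
\citet{cheng}, and small risk sets are discarded by \citet{lai}. The constant 50 is convenient for
the proofs and has not been optimized. The estimator uses no knowledge of either tail.

\section{Large-sample inferential results}\label{s:inf}

Fix $J$, the $F_j$ and the distributions of $D$, so that $G$ determines $P_X$. For
$\varepsilon\in(0,1]$, let $\NN_\varepsilon(G)$ be the set of target distributions $P_X'$ that
satisfy (A1)--(A3), have the same conditional distributions of $D$, and are such that
\[
J_j'/J_j,\quad dG_j'/dG_j,\quad dF_j'/dF_j\ \in\ [e^{-\varepsilon},e^{\varepsilon}]
\qquad\text{for all }j.
\]
We measure the difficulty of estimation by the minimax half-width of a 95\% confidence interval:
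\[
\HH_n(G):=\inf\Big\{x:\text{some estimator $\hat\psi$ has }
P'(|\hat\psi-\psi'|\leq x)\geq0.95\text{ for all }P_X'\in\NN_\varepsilon(G)\Big\}.
\]
Here $\varepsilon$ is arbitrary but fixed. The estimator may use knowledge of the center of the
neighborhood, so a lower bound on $\HH_n(G)$ applies to every procedure and to every larger model.
All upper bounds on $\HH_n$ below are attained by $\psi_n$.

\subsection{When the parametric rate is attainable}

\begin{thm}\label{thm:test}
Suppose that (A1)--(A4) hold and that $\lambda_j$ is eventually monotone for each $j\in\JJ$.
Consider the condition
\begin{equation}\label{eq:test}
\int_0^\infty\frac{dt}{\{E_je^{\lambda_j(t)D}\}^{1/2}}<\infty\qquad\text{for every }j\in\JJ.
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{eq:test} holds, there is an entry distribution $G$ under which $\sigma^2<\infty$,
$\HH_n(G)=O(n^{-1/2})$ and $\psi_n=\psi+n^{-1}\sum_{i=1}^n\phi(O_i)+o_P(n^{-1/2})$.
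\item If \eqref{eq:test} fails, then $\sigma^2=\infty$ for every $G$, and
$n^{1/2}\inf_G\HH_n(G)\to\infty$.
\end{enumerate}
\end{thm}

The infimum in part (ii) is over all entry distributions. They may be discrete, differ between
strata, be tailored to the survival functions, and change with $n$.

\subsection{Rates under a fixed entry distribution}

We now turn to asymptotically constant hazards, for which \eqref{eq:test} fails:
\begin{enumerate}[({B}1)]
\item $\lambda_j(t)\to\theta_j\in(0,\infty)$ as $t\to\infty$, for each $j$.
\end{enumerate}
We say that $G$ \emph{has rates} $\beta_j\in(0,\infty)$ if each $G_j$ consists of an atom at zero
and a density $g_j$ that is bounded away from zero on bounded intervals and satisfies
$w^{-1}\log g_j(w)\to-\beta_j$. The atom represents incident cases and removes the separate
difficulty that truncation causes near time zero. We write $\delta_t$ for the point mass at $t$.

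\begin{thm}\label{thm:fixed}
Suppose that (A1)--(A4) and (B1) hold.
\begin{enumerate}[(i)]
\item For every $G$, $\liminf_n(n/\log n)^{1/2}\HH_n(G)>0$. If
$G_j(dw)=\frac12\delta_0(dw)+\frac12m_j^{-1}S_j(w)\,dw$ for each $j$, then
$\HH_n(G)=O\{(\log n/n)^{1/2}\}$.
\item If $G$ has rates $\beta_j$, then $\HH_n(G)=n^{-b+o(1)}$, where
\[
b:=\min\left\{\min_j\frac{\beta_j}{\beta_j+\theta_j},\
\min_{j\in\JJ}\frac{\theta_j}{\beta_j+\theta_j}\right\}.
\]
\end{enumerate}
\end{thm}

The exponent equals $1/2$ only if $\beta_j=\theta_j$ for every $j\in\JJ$. An entry distribution
shared by all strata cannot match several survival tails. To quantify the loss, let
$\theta_-:=\min_{j\in\JJ}\theta_j$, $\theta_+:=\max_j\theta_j$ and
\[
b_*:=\frac{1}{1+(\theta_+/\theta_-)^{1/2}}.
\]

\begin{thm}\label{thm:common}
Suppose that (A1)--(A4) and (B1) hold, and that $G_j$ is the same for all $j$.
\begin{enumerate}[(i)]
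\item For any such $G$, $\limsup_n\log\HH_n(G)/\log n\geq-b_*$. If $G$ has rate
$(\theta_-\theta_+)^{1/2}$, then $\HH_n(G)=n^{-b_*+o(1)}$.
\item If $G$ has rate $\beta<\theta_-$, the average of $m_{(a_0,Z_i),n}$ over participants with
$W_i=0$ equals $\psi+O_P(n^{-1/2})$.
\end{enumerate}
\end{thm}

The estimator in part (ii) relies on entry being independent of the stratum, whereas
$\NN_\varepsilon(G)$ contains distributions under which it is not. Thus, when $\theta_+>\theta_-$,
an analyst who assumes this independence can have the parametric rate, while one who guards against
its failure loses a power of $n$.

\subsection{The most favorable entry distribution}

Finally, we let $G$ vary with $n$. Let $p_j:=1-E_je^{-\theta_jD}$, the limiting probability that a
late entrant has an observed event, and let $q$ be the 0.975-quantile of the standard normal
distribution. Define
\[
c_*:=\sum_j\frac{J_j|\xi_j|}{p_j^{1/2}}
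=E_X\left\{\frac{|\mu(Z)-\psi|}{p_{(A,Z)}^{1/2}}\right\}.
\]

\begin{thm}\label{thm:loglog}
Under (A1)--(A4) and (B1), there is a constant $C$, not depending on $\varepsilon$, such that
\[
q\,c_*\ \leq\ \liminf_n\frac{n^{1/2}\inf_G\HH_n(G)}{\log\log n}\ \leq\
\limsup_n\frac{n^{1/2}\inf_G\HH_n(G)}{\log\log n}\ \leq\ q\,(c_*+C\varepsilon).
\]
\end{thm}

The constant $qc_*$ is therefore exact as the neighborhood shrinks. The iterated logarithm has a
simple explanation. The data are informative up to a time of order $\log n$, so
Theorem~\ref{thm:ineq} suggests a variance of order $\alpha\log n$. This can be reduced only by
making $\alpha$ small. The stratum weights then involve survival probabilities of order $\alpha$,
and estimating these by chaining short periods of follow-up has relative variance of order
$\log^2(1/\alpha)$. The same squared logarithm arises in multilevel splitting for rare events
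\citep{glasserman}. The sum of the two costs is smallest when $\log(1/\alpha)\sim\log\log n$.

\section{Examples}\label{s:ex}

\subsection*{Example 1: common survival distributions}
Gompertz distributions and Weibull distributions with shape greater than one satisfy
\eqref{eq:test}, however short the follow-up. Exponential, gamma and log-normal distributions, and
Weibull distributions with shape less than one, violate it, however large $d$ is.

\subsection*{Example 2: a critical length of follow-up}
Suppose that $D=d$ and that $\lambda_j(t)=c_j\log t$ for large $t$. The integrand in
\eqref{eq:test} is then $t^{-c_jd/2}$. Some entry distribution permits the parametric rate if and
only if $d>2/\min_{j\in\JJ}c_j$.

\subsection*{Example 3: two exponential strata}
Let $A$ be degenerate and $Z$ binary, with constant hazards 1 and 4. Suppose that both strata share
an entry distribution with rate $1/2$. The mean is estimable at rate $n^{-1/2}$ if the entry
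distribution is known to be shared. Otherwise, the minimax rate is $n^{-1/9+o(1)}$. No shared entry
distribution gives an exponent above $1/3$.

\section{Concluding remarks}\label{s:concl}

Delayed entry can identify the mean survival time from short follow-up. Under covariate-dependent
truncation, however, it can deliver the parametric rate only if the hazard grows quickly enough.
The iterated logarithm in Theorem~\ref{thm:loglog} marks the limit of what any entry distribution
can achieve. The polynomial losses in Theorems~\ref{thm:fixed} and~\ref{thm:common} are likely to
matter more in practice, since entry distributions are rarely chosen. In particular, it can be
costly to adjust the truncation model for a prognostic covariate that is unrelated to entry.

Theorem~\ref{thm:ineq} allows arbitrary covariates, but our minimax results concern finitely many
strata. With continuous covariates, attainable rates will also depend on how well the conditional
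tails can be learned. We have not studied data-driven interval widths or finite-sample performance.
The exact rates for hazards that tend to zero also remain open.

\section*{Appendix: proofs of theorems}

We first establish five lemmas. We drop the index $j$ when the stratum is fixed, write $\lesssim$
for inequality up to a constant factor, and often use $d(1/S)=d\Lambda/S$.

\begin{lemma}\label{lem:ineq}
Fix a stratum and $\tau\in(0,\infty]$. Let $\zeta(t):=\int_0^{t\wedge\tau}\rho\,d(1/S)$ and
$\eta:=\int G(dw)/S(w\wedge\tau)$, so that $\eta\geq1$. Then
\[
(a)\ \ S\zeta\geq F\rho\ \text{ on }[0,\tau);\qquad
(b)\ \ \int\zeta\,dG\leq\eta;\qquad
(c)\ \ \int_0^\tau\rho^2r\,d(1/S)\leq\eta.
\]
\end{lemma}

\begin{proof}
Since $\rho$ is nonincreasing, $\zeta(t)\geq\rho(t)\{1/S(t)-1\}$ for $t<\tau$, which gives (a).
Since $\rho\leq1$, we have $\zeta(w)\leq1/S(w\wedge\tau)$, which gives (b). By Fubini's theorem and
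the definition of $\rho$, the integral in (c) equals
\[
\int_{[0,\tau)}E_j\left\{\int_w^{(w+D)\wedge\tau}\rho^2\,d(1/S)\right\}G(dw)
\leq\int_{[0,\tau)}\rho(w)^2E_j\left\{\frac1{S(w+D)}\right\}G(dw)
\leq\int_{[0,\tau)}\frac{dG}{S}.\qedhere
\]
\end{proof}

The next lemma yields all our upper bounds. Let $R_j:=J_jS_jr_j/\alpha$, so that
$E\bar Y_j=nR_j$, and let $K_j:=\bar G_j+\chi_jL_j$. Define
\begin{gather*}
t_j^-:=\inf\{u>0:nR_j(u)<2k_n\},\qquad t_j^+:=\inf\{u>0:nR_j(u)<k_n/2\},\\
V_j(du):=\alpha\frac{G_j(du)}{S_j(u)}+\frac{K_j(u)^2}{R_j(u)}\Lambda_j(du).
\end{gather*}
For $s=(s_j)_j$, let $\phi_s$ be obtained from \eqref{eq:eif} by multiplying the first term by
$I(W\leq s_j)$ and stopping the integral at $s_j$.

\begin{lemma}\label{lem:upper}
Consider any sequence of distributions satisfying (A1)--(A3) on a fixed finite set of strata, with
the $J_j$ bounded away from zero, the $m_j$ bounded, and $\alpha\geq1/n$. Then
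$\Lambda_j(t_j^+)\leq2\log n$, and the following statements hold.
\begin{enumerate}[(a)]
\item For each $j$,
$(m_{j,n}-m_j)^2=O_P\{n^{-1}\int_0^{t_j^+}L_j^2R_j^{-1}d\Lambda_j+L_j(t_j^-)^2\}$.
\item Let $s_j\in[0,t_j^-]$, possibly depending on $n$, satisfy
$\inf_{0<u\leq s_j}nR_j(u)/\log n\to\infty$; this is vacuous if $s_j=0$. Put
\[
v_n:=\sum_jV_j[0,s_j],\qquad w_n:=\sum_j\big\{V_j(s_j,t_j^+]+nK_j(t_j^-)^2\big\}.
\]
If $v_n+w_n=o(n)$, then
\[
n^{1/2}(\psi_n-\psi)=n^{-1/2}\sum_{i=1}^n\{\phi_s(O_i)-P\phi_s\}
+o_P(v_n^{1/2})+O_P(w_n^{1/2}).
\]
Since $P\phi_s^2\lesssim v_n$, it follows that $n(\psi_n-\psi)^2=O_P(v_n+w_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a stratum. We write $\rem$ for any term of the form
$n^{-1/2}\{o_P(v_n^{1/2})+O_P(w_n^{1/2})\}$.

\emph{Step 1: risk sets.} We use the relative deviation inequalities of Vapnik and Chervonenkis
\citep[Theorem 5.1]{bbl}. If a class of sets picks out at most $\mathsf s$ subsets of any $2n$
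points, then with probability at least $1-2/n$ every set $B$ in the class satisfies
\[
n\{\mathbb P_n(B)-P(B)\}^2\leq4\log(4n\mathsf s)\max\{\mathbb P_n(B),P(B)\},
\]
where $\mathbb P_n$ is the empirical distribution. For the at-risk sets of the stratum, indexed by
$u$, we may take $\mathsf s=4n+1$. Since $4\log\{4n(4n+1)\}\leq k_n/6$ for large $n$, with
probability tending to one
\begin{equation}\label{eq:vc}
(\bar Y-nR)^2\leq\tfrac16k_n\max(\bar Y,nR)\qquad\text{on }(0,\infty).
\end{equation}
Solving this quadratic inequality gives $|\bar Y-nR|\leq\frac12\max(nR,k_n)$. Both $\bar Y$ and $R$
are left-continuous. Hence, on the event \eqref{eq:vc}, we have $t^-\leq\tau_n\leq t^+$ and
$\bar Y\geq nR/2$ on $(0,\tau_n]$. Moreover, $\bar Y/(nR)\to1$ uniformly on $(0,s]$.

\emph{Step 2: the hazard error.} Include all strata and entry times in the filtration at time zero.
Then $\bar M:=N-\int\bar Yd\Lambda$ is a martingale with predictable variation
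$\int\bar Yd\Lambda$. Define
\[
\EE(t):=\int_0^t\frac{I\{u\leq\tau_n\wedge t^+,\ \bar Y(u)\geq nR(u)/2\}}{\bar Y(u)}\,\bar M(du),
\qquad U(t):=\int_0^{t\wedge t^+}\frac{d\Lambda}{nR}.
\]
The first integrand is predictable, so $\EE$ is a martingale with $d\langle\EE\rangle\leq2\,dU$. On
the event \eqref{eq:vc}, $S_n=Se^{-\EE}$ on $[0,\tau_n]$. On $(0,t^+]$ we have
$1\leq k_n/2\leq nR\leq n^2S$. Consequently $\Lambda(t^+)\leq2\log n$, $U(\infty)\leq1$ and
$U(s)\to0$. By Doob's inequality, $\sup_t|\EE(t)|=O_P(1)$.

The Cauchy--Schwarz inequality, applied on $(0,s]$ and on $(s,t^+]$, gives
\begin{equation}\label{eq:second}
\int K\,dU\leq\{U(s)v_n/n\}^{1/2}+(w_n/n)^{1/2}=\rem.
\end{equation}
Also, for any deterministic $\kappa$ with $|\kappa|\leq K$,
\begin{equation}\label{eq:lin}
\int\kappa\,d\EE=\int_0^s\frac{\kappa}{nR}\,d\bar M+\rem.
\end{equation}
Indeed, the integral over $(s,\infty)$ has second moment at most $2w_n/n$. By Step 1, the
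difference of the two integrals over $(0,s]$ has predictable variation $o_P(v_n/n)$, and Lenglart's
inequality applies.

\emph{Step 3: the stratum mean.} Expanding $e^{-\EE}$ and using $\tau_n\geq t^-$, we obtain
\[
m_n-m=-\int L\,d\EE+O_P(1)\left\{\int_0^\infty S\EE^2\,dt+L(t^-)\right\}.
\]
The first term has second moment at most $2\int L^2dU$. The integral in braces has expectation at
most $2\int L\,dU\leq2(\int L^2dU)^{1/2}$. This proves (a). For a stratum in $\JJ$, we have
$L\leq K$, so \eqref{eq:second} and \eqref{eq:lin} give
\begin{equation}\label{eq:m}
m_n-m=-\int_0^s\frac{L}{nR}\,d\bar M+\rem.
\end{equation}

\emph{Step 4: the stratum weight.} Let $G_n$ place mass $\alpha/\{nJS(W_i)\}$ at each entry time
$W_i\leq t^+$ in the stratum, and let $\bar G_n(u):=G_n(u,\infty)$. This measure is known at time
zero. By \eqref{eq:obs}, for $B\subseteq[0,t^+]$, the variable $G_n(B)$ has mean $G(B)$ and
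variance at most $V(B)/(nJ)$. Almost surely, no event time equals an entry time. Hence, on the
event \eqref{eq:vc},
\[
\frac{\alpha\Gamma_n}{J}=\int_{[0,\tau_n]}e^{\EE}dG_n
=G_n[0,t^+]+\int\bar G_n\,d\EE+O_P(1)\left\{\int\EE^2dG_n+\bar G_n(t^-)\right\}.
\]
Conditioning on the entry times shows that the expression in braces has expectation at most
$2\int\bar G\,dU+\bar G(t^-)=\rem$. Next, $E\{\bar G_n(u)-\bar G(u)\}^2$ is $O\{(v_n+w_n)/n\}$
uniformly in $u$, and is $O(w_n/n)$ for $u\geq s$. It follows that
$G_n[0,t^+]-1=(G_n-G)[0,s]+\rem$ and that
\[
E\left\{\int(\bar G_n-\bar G)\,d\EE\right\}^2\leq2\int E(\bar G_n-\bar G)^2\,dU
\lesssim\frac{(v_n+w_n)U(s)+w_n}{n}.
\]
Together with \eqref{eq:lin}, these bounds give
\begin{equation}\label{eq:g}
\gamma_j:=\frac{\alpha\Gamma_n}{J}-1=(G_n-G)[0,s]+\int_0^s\frac{\bar G}{nR}\,d\bar M+\rem.
\end{equation}

\emph{Step 5: combining strata.} Since $\sum_jJ_j\xi_j=0$,
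\[
\psi_n-\psi=\frac{\sum_{j=(a,z)}J_j\{\xi_j\gamma_j+(1+\gamma_j)(m_{(a_0,z),n}-m_{(a_0,z)})\}}
{1+\sum_jJ_j\gamma_j}.
\]
The quantities in \eqref{eq:m} and \eqref{eq:g} are $O_P[\{(v_n+w_n)/n\}^{1/2}]=o_P(1)$, so their
products are $\rem$. Thus
$\psi_n-\psi=\sum_jJ_j\{\xi_j\gamma_j+\chi_j(m_{j,n}-m_j)\}+\rem$. Substituting \eqref{eq:m} and
\eqref{eq:g}, and using $J_j/R_j=\alpha/(S_jr_j)$, proves (b).
\end{proof}

We use two observations when applying this lemma. First, $K$ is right-continuous, and
$R(u)<2k_n/n$ at points $u\geq t^-$ arbitrarily close to $t^-$. A bound on $K$ in terms of $R$
therefore bounds $K(t^-)$. Second, over $\NN_\varepsilon(G)$, each of $J_j$, $\chi_j$, $\alpha$,
$dG_j$, $S_j$, $d\Lambda_j$, $L_j$, $K_j$ and $R_j$ changes by a factor $e^{O(\varepsilon)}$, and
$\xi_j$ changes by $O(\varepsilon)$. The order bounds that we verify at the center thus hold along
every sequence in the neighborhood, and so they bound $\HH_n(G)$.

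We now turn to lower bounds. A \emph{direction} is a collection of functions $(f_j,h_j)_j$ on
$[0,\infty)$, which may depend on $n$. With $B_j(t):=\int_0^th_j\,d\Lambda_j$, define
\begin{align*}
\mathcal I&:=\sum_j\frac{J_j}{\alpha}\left(\int f_j^2S_j\,dG_j+\int h_j^2S_jr_j\,d\Lambda_j\right),\\
\dot\psi&:=\sum_jJ_j\left\{\xi_j\int(f_j+B_j)\,dG_j-\chi_j\int_0^\infty S_jB_j\,dt\right\}.
\end{align*}
A sequence of directions is \emph{admissible} if $\mathcal I\leq1+o(1)$ and if $\|f_j\|_\infty$,
$\|h_j\|_\infty$ and $\int|h_j|\,d\Lambda_j$ are all $O(n^{1/10})$.

\begin{lemma}\label{lem:lan}
Assume (A1)--(A4). If a sequence of entry distributions $G^{(n)}$ has admissible directions with
$\dot\psi\to\infty$, then $\liminf_nn^{1/2}\HH_n(G^{(n)})/\dot\psi\geq q$.
\end{lemma}

\begin{proof}
Fix $y\in\mathbb R$ and put $x:=yn^{-1/2}$. Replace $\lambda_j$ by $(1+xh_j)\lambda_j$, and replace
the joint distribution $J_jG_j(dw)$ by the normalized version of
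$e^{x\{f_j(w)+B_j(w)\}}J_jG_j(dw)$. For large $n$, the result lies in $\NN_\varepsilon(G^{(n)})$.
Its survival functions are $S_je^{-xB_j}$, and its estimand is $\psi+x\dot\psi+O(n^{-4/5})$. Let
$\bar f$ be the mean of $f_j(W)$ under $P$. By \eqref{eq:obs}, the likelihood ratio of one
observation is
\[
\frac{e^{xf_j(W)}}{Pe^{xf}}\{1+xh_j(Y)\}^\Delta\exp\left(-x\int_W^Yh_j\,d\Lambda_j\right)
=1+x\dot\ell+\epsilon_n,\qquad\dot\ell:=f_j(W)-\bar f+\int h_j\,dM.
\]
Here $\|\dot\ell\|_\infty=O(n^{1/10})$, $\|\epsilon_n\|_\infty=O(n^{-4/5})$,
$P\dot\ell=P\epsilon_n=0$ and $P\dot\ell^2\leq\mathcal I$. The log-likelihood ratio of the sample
is therefore
\[
yn^{-1/2}\sum_i\dot\ell(O_i)-\tfrac12y^2P\dot\ell^2+o_P(1).
\]
Along any subsequence on which $P\dot\ell^2\to\iota\in[0,1]$, Lindeberg's theorem gives local
asymptotic normality with information $\iota$.

Suppose that the conclusion fails. Along some such subsequence, there are then $c<q$ and estimators
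$\hat\psi$ for which $\hat y:=n^{1/2}(\hat\psi-\psi)/\dot\psi$ has the following property: for each
fixed $y$ and all large $n$, the event $|\hat y-y|>c$ has probability at most $0.05$ under $y$. If
$\iota=0$, this is impossible, because the sampling distributions for different $y$ merge in total
variation. If $\iota>0$, we apply the local asymptotic minimax theorem
\citep[Theorem 3.11.5]{vw}. It states that the supremum, over finite sets of values $y$, of the
limit inferior of the largest such probability is at least
$\Pr\{|N(0,1/\iota)|>c\}$. This exceeds $0.05$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:dir}
Assume (A1)--(A4), and fix $j\in\JJ$. Let $S_j(u_n)=n^{-1/10}$ and
$\Omega_n:=\int_0^{u_n}F_j\rho_j\,dt$. Every sequence of entry distributions has admissible
directions with $\dot\psi\geq c\,(\alpha\Omega_n)^{1/2}$, where $c:=2J_j(|\xi_j|\chi_j/5)^{1/2}$.
\end{lemma}

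\begin{proof}
Apply Lemma~\ref{lem:ineq} with $\tau=u_n$, and put $\varsigma:=\{\alpha/(5\eta)\}^{1/2}\leq1$. In
stratum $j$, take
\[
f(w):=\frac{2\varsigma\sgn(\xi)}{S(w\wedge u_n)},\qquad
h(u):=-\frac{\varsigma\rho(u)I(u\leq u_n)}{S(u)},
\]
and take $f=h=0$ in the other strata. Then $B=-\varsigma\zeta$, and the three norms are at most
$2n^{1/10}$. Part (c) gives $\mathcal I\leq J\varsigma^2(4\eta+\eta)/\alpha\leq1$. Parts (a) and (b)
give
\[
\dot\psi\geq J\varsigma(|\xi|\eta+\chi\Omega_n)\geq2J\varsigma(|\xi|\eta\chi\Omega_n)^{1/2}
=c\,(\alpha\Omega_n)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Assume (A1)--(A4) and (B1), and fix $G$. There is $c>0$ such that $\HH_n(G)\geq cK_j(t)$ whenever
$t\geq1/c$ and $nS_j(t)\bar G_j(t)\leq c$.
\end{lemma}

\begin{proof}
We construct two alternatives in $\NN_\varepsilon(G)$. For the first, multiply the measure $J_jG_j$
by $e^{\varepsilon/2}$ on $(t,\infty)$ and renormalize the joint distribution of stratum and entry
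time. This changes $\psi$ by at least a constant multiple of $|\xi_j|\bar G_j(t)$.

The second is used if $j\in\JJ$. Multiply $\lambda_j$ by $1+\varepsilon$ on $(t+d,t']$, where
$\Lambda_j(t')=\Lambda_j(t+d)+1$. This lowers $\psi$ by at least
$J_j\chi_j(1-e^{-\varepsilon})L_j(t')$. By (B1), $L_j(t')\gtrsim L_j(t)$ for large $t$.

A participant who enters by time $t$ leaves by time $t+d$. Each alternative therefore leaves
unchanged the conditional distribution of $O$ given the complement of the event
$\{(A,Z)=j,\,W>t\}$. This event has probability $O\{S_j(t)\bar G_j(t)\}$ under the center and under
both alternatives. For small $c$, the distributions of the sample are thus within $1/2$ in total
variation. No estimator can then fall in each of two disjoint intervals with probability $0.95$
under the respective distributions. Hence $2\HH_n(G)$ is at least each of the two changes in $\psi$.
\end{proof}

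\subsection*{Proof of Theorem~\ref{thm:ineq}}

Fix $j\in\JJ$ with $\xi\neq0$. Let $\Phi$ be the expression in braces in \eqref{eq:var}, and let
$x:=\chi\int F\rho\,d\varphi$. We show that $\Phi\geq\frac45|\xi|x$. We may assume that
$\Phi<\infty$, so that $\eta=\int dG/S<\infty$. By Fubini's theorem and Lemma~\ref{lem:ineq}(a)--(b)
with $\tau=\infty$,
\[
\int(\chi L-\xi\bar G)\rho\,d(1/S)=\chi\int S\zeta\,d\varphi-\xi\int\zeta\,dG\ \geq\ x-|\xi|\eta.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ineq}(c), the second term of $\Phi$ is at
least $(x-|\xi|\eta)_+^2/\eta$. With $y:=|\xi|\eta$, we obtain
\[
\Phi\geq|\xi|\{y+(x-y)_+^2/y\}.
\]
The last factor is at least $x$ if $y\geq x$. Otherwise, it equals
$2y+x^2/y-2x\geq(2\sqrt2-2)x\geq\frac45x$. Integrating over $j\in\JJ$ completes the proof, because
$\chi_jJ(dj)$ is the target distribution of $Z$. \qed

\subsection*{Proof of Theorem~\ref{thm:test}}

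For a stratum in $\JJ$, write $\omega(t):=\{E_je^{\lambda(t)D}\}^{-1/2}$, and let $\lambda$ be
monotone on $[t_0,\infty)$.

\emph{Part (i).} For $j\notin\JJ$, take $G_j=\delta_0$ and $s_j=0$, so that $K_j=0$. Now fix
$j\in\JJ$. Since $\omega$ is integrable, $\lambda$ is nondecreasing on $[t_0,\infty)$ and tends to
infinity. Thus $\omega$ is nonincreasing there, and $t\omega(t)\to0$. Let $G$ put mass $1/2$ at
zero, and give the rest a density proportional to $S(w)\,\omega\{\max(w-d,t_0)\}$. Then
$\int dG/S<\infty$, $\bar G\lesssim L$, and $R$ is bounded away from zero on bounded intervals. For
large $u$, monotonicity gives $L(u)\leq S(u)/\lambda(u)$ and
\begin{align*}
r(u)&\gtrsim\omega(u-d)\,E_j\int_{u-D}^uS(w)\,dw
\ \geq\ \frac{\omega(u-d)}{\lambda(u)}E_j\{S(u-D)-S(u)\}\\
&\geq\frac{\omega(u-d)S(u)}{\lambda(u)}\{\omega(u-d)^{-2}-1\}
\ \gtrsim\ \frac{S(u)}{\lambda(u)\,\omega(u-d)}.
\end{align*}
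Hence $K(u)^2/R(u)\lesssim\omega(u-d)/\lambda(u)$. It follows that $V[0,\infty)<\infty$ and
$\sigma^2<\infty$.

The same lower bound on $r$ gives
$\log\{1/R(u)\}\leq2\Lambda(u)+\log\lambda(u)+O(1)\lesssim u\lambda(u)$. Since $u\omega(u-d)\to0$,
we obtain $K^2=o\{R/\log(1/R)\}$ as $u\to\infty$. Now $t^-\to\infty$, and $x/\log(1/x)$ increases
on $(0,1)$. Therefore $nK(t^-)^2=o(k_n/\log n)=o(1)$.

Lemma~\ref{lem:upper}(b) with $s=0$ now gives $\HH_n(G)=O(n^{-1/2})$. If instead $s_j\to\infty$
slowly enough for $j\in\JJ$, then $v_n=O(1)$, $w_n\to0$ and $\phi_s\to\phi$ in $L_2(P)$. Since
$P\phi=\sum_jJ_j\xi_j=0$, the lemma gives asymptotic linearity.

\emph{Part (ii).} Fix $j\in\JJ$ with $\int\omega=\infty$. If $\lambda$ is eventually nonincreasing,
then $S(s)/S(s+d)$ is bounded, so $\rho$ is bounded away from zero. If $\lambda$ is eventually
nondecreasing, then $E_j\{S(s)/S(s+D)\}\leq\omega(t+d)^{-2}$ for $t_0\leq s\leq t$, so
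$\rho(t)\gtrsim\omega(t+d)$ for large $t$. In both cases $\int F\rho\,dt=\infty$, and
Theorem~\ref{thm:ineq} gives $\sigma^2=\infty$. In Lemma~\ref{lem:dir}, we have $\Omega_n\to\infty$,
and $\Omega_n\leq u_n\leq m_jn^{1/10}$ by Markov's inequality.

Take any sequence $G^{(n)}$. For those $n$ with $\alpha\geq\Omega_n^{-1/2}$, Lemma~\ref{lem:dir}
gives $\dot\psi\gtrsim\Omega_n^{1/4}$. For the other $n$, choose a stratum $i$ with $\xi_i<0$, which
exists because $\sum_jJ_j\xi_j=0$. Let $S_i(t)=\Omega_n^{-1/4}$, put $h_i(u):=-I(u\leq t)$, and set
all other components of the direction to zero. Then $\mathcal I\leq P(\Delta=1)\leq1$ and
$\Lambda_i(t)=O(\log n)$, so the direction is admissible. Because
$J_iG_i[0,t]\leq\alpha/S_i(t)\leq\Omega_n^{-1/4}$,
\[
\dot\psi\geq J_i|\xi_i|\,\Lambda_i(t)\,\bar G_i(t)\gtrsim\log\Omega_n.
\]
Thus $\dot\psi\to\infty$ along the whole sequence, and Lemma~\ref{lem:lan} gives
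$n^{1/2}\HH_n(G^{(n)})\to\infty$. \qed

\subsection*{Proof of Theorem~\ref{thm:fixed}}

Under (B1), $L_j\asymp S_j$, $\Lambda_j(t)\sim\theta_jt$, and $\rho_j$ is bounded away from zero.
In particular, $t_j^+=O(\log n)$ and $\Omega_n\asymp\log n$.

\emph{Part (i).} Since $\alpha$ is fixed, the lower bound follows from Lemmas~\ref{lem:lan}
and~\ref{lem:dir}. For the stated $G$, we have
$r(u)\gtrsim E_j\{I(D\geq u)+S(u)\min(D,u)\}\gtrsim S(u)$ and $K\lesssim S$. Hence
$K^2\lesssim R$, which gives
\[
V[0,t^+]\lesssim1+t^++\Lambda(t^+)\lesssim\log n,\qquad nK(t^-)^2\lesssim k_n.
\]
Lemma~\ref{lem:upper}(b) with $s=0$ gives the upper bound.

\emph{Part (ii).} Let $\kappa_j:=\min(\beta_j,\theta_j)$ for $j\in\JJ$ and $\kappa_j:=\beta_j$
otherwise. Then $b=\min_j\kappa_j/(\beta_j+\theta_j)\leq1/2$. In each stratum, $R$ is bounded away
from zero on bounded intervals, and
\[
R(u)=e^{-(\beta+\theta)u+o(u)},\qquad K(u)=e^{-\kappa u+o(u)},\qquad
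V[0,u]\leq e^{(\beta+\theta-2\kappa)_+u+o(u)}.
\]
Thus $t^\pm\sim\log n/(\beta+\theta)$. With $s=0$, we get $v_n+w_n\leq n^{1-2b+o(1)}$, and
Lemma~\ref{lem:upper}(b) gives the upper bound. For the lower bound, apply Lemma~\ref{lem:two} in
the minimizing stratum with $t=x\log n/(\beta+\theta)$ for fixed $x>1$. This gives
$\HH_n(G)\geq n^{-xb+o(1)}$, and we let $x$ decrease to one. \qed

\subsection*{Proof of Theorem~\ref{thm:common}}

\emph{Part (i).} Put $\beta_*:=(\theta_-\theta_+)^{1/2}$, so that
$b_*=\theta_-/(\beta_*+\theta_-)=\beta_*/(\beta_*+\theta_+)$. The second assertion follows from
Theorem~\ref{thm:fixed}(ii). For the first, we distinguish two cases.

Suppose that $\bar G(t)\leq e^{-\beta_*t}$ for all large $t$. Apply Lemma~\ref{lem:two} in a
stratum of $\JJ$ with limit $\theta_-$, at $t=x\log n/(\beta_*+\theta_-)$ for fixed $x>1$. Since
$K_j\geq L_j$, we get $\HH_n(G)\geq n^{-xb_*+o(1)}$, and we let $x$ decrease to one.

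Otherwise, $\bar G(t)=e^{-x_tt}$ with $0\leq x_t<\beta_*$ along a sequence $t\to\infty$. Apply
Lemma~\ref{lem:two} in a stratum with limit $\theta_+$, at
$n=\lfloor c/\{S_j(t)\bar G(t)\}\rfloor$. Since $K_j\geq\bar G$,
\[
\frac{\log\HH_n(G)}{\log n}\geq-\frac{x_t}{x_t+\theta_+}-o(1)\geq-b_*-o(1).
\]

\emph{Part (ii).} By \eqref{eq:obs}, the observable distribution of the stratum given $W=0$ is $J$.
The stratum proportions among these participants are thus within $O_P(n^{-1/2})$ of $J$. For
$j\in\JJ$, the estimates in the proof of Theorem~\ref{thm:fixed}(ii) and the inequality
$\beta<\theta_j$ give $\int L^2R^{-1}d\Lambda<\infty$ and $nL(t^-)^2\to0$. Lemma~\ref{lem:upper}(a)
then gives $m_{j,n}-m_j=O_P(n^{-1/2})$. \qed

\subsection*{Proof of Theorem~\ref{thm:loglog}}

Write $\ell:=\log\log n$.

\emph{Lower bound.} Take any sequence $G^{(n)}$. For those $n$ with $\alpha\geq\ell^3e^{-\ell}$,
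Lemma~\ref{lem:dir} gives $\dot\psi\gtrsim(\alpha\log n)^{1/2}\geq\ell^{3/2}$. For the other $n$,
define $t_j$ by $\Lambda_j(t_j)=\ell-4\log\ell$. Then
$J_jG_j[0,t_j]\leq\alpha/S_j(t_j)\leq1/\ell$. In every stratum, take $f_j=0$ and
\[
h_j(u):=\sgn(\xi_j)\,p_j^{-1/2}I(\ell^{1/2}<u\leq t_j).
\]
An event observed after time $\ell^{1/2}$ belongs to a participant who entered after time
$\ell^{1/2}-d$. Therefore
\begin{align*}
\mathcal I&=\sum_jp_j^{-1}P\{(A,Z)=j,\ \Delta=1,\ \ell^{1/2}<Y\leq t_j\}\\
&\leq\max_j\sup_{w>\ell^{1/2}-d}p_j^{-1}
\left[1-E_j\left\{\frac{S_j(w+D)}{S_j(w)}\right\}\right]=1+o(1),
\end{align*}
and the direction is admissible. Since $\int S_j\Lambda_j\,dt<\infty$,
\[
\dot\psi\geq\sum_jJ_j|\xi_j|p_j^{-1/2}\,\bar G_j(t_j)\{\Lambda_j(t_j)-\Lambda_j(\ell^{1/2})\}-O(1)
=\{c_*-o(1)\}\ell.
\]
In both cases $\dot\psi\geq\{c_*-o(1)\}\ell$, and Lemma~\ref{lem:lan} gives the lower bound.

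\emph{Upper bound.} Define $s_j$ by $\Lambda_j(s_j)=\ell$, so that $s_j\sim\ell/\theta_j$. Put
$\nu_j:=J_j|\xi_j|p_j^{-1/2}/c_*$, so that $\sum_j\nu_j=1$, and put
$\tilde\alpha:=\ell^{1/2}e^{-\ell}$. Consider the entry distribution
\[
G_j(dw):=\frac{\tilde\alpha\nu_j}{J_js_j}
\left\{\delta_0(dw)+\frac{I(w\leq s_j)}{S_j(w)}\,dw\right\}
+x_j\,\delta_{s_j}(dw)+I(w>s_j)S_j(w)\,dw,
\]
where $x_j$ makes the total mass one. By (B1), the first term has mass $O(\ell^{-1/2})$ and the
last has mass $O(e^{-\ell})$. Hence $x_j\to1$, and
\[
\alpha=\tilde\alpha\sum_j\nu_j(1+1/s_j)+O(e^{-\ell})\sim\tilde\alpha.
\]
We apply Lemma~\ref{lem:upper}(b) with these $s_j$.

For $0<u\leq s_j$,
\[
R_j(u)=\frac{\tilde\alpha\nu_j}{\alpha s_j}\,
E_j\left\{S_j(u)I(D\geq u)+\int_0^{D\wedge u}\frac{S_j(u)}{S_j(u-v)}\,dv\right\}.
\]
The expectation does not depend on $n$, is bounded away from zero, and tends to $p_j/\theta_j$ as
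$u\to\infty$. It follows that $R_j\gtrsim1/\ell$ on $(0,s_j]$ and that
$\int_0^{s_j}R_j^{-1}d\Lambda_j\sim\ell^2/(\nu_jp_j)$. Also $x_j\leq\bar G_j\leq1$ on $(0,s_j)$,
$\int L_j\,d\Lambda_j<\infty$, and $\alpha\int_{[0,s_j]}dG_j/S_j\leq\alpha e^\ell=O(\ell^{1/2})$.
Therefore $v_n=O(\ell^2)$, $\|\phi_s\|_\infty=O(\ell^2)$, and
\[
\operatorname{var}(\phi_s)
=\sum_jJ_j^2\int_0^{s_j}\frac{(\xi_j\bar G_j-\chi_jL_j)^2}{R_j}\,d\Lambda_j+O(\ell^{1/2})
\ \sim\ \ell^2\sum_j\frac{J_j^2\xi_j^2}{\nu_jp_j}=c_*^2\ell^2.
\]

Next consider $u>s_j$. On $(s_j-d,s_j]$, the entry density is of order $\ell^{-1/2}$, and so
exceeds $S_j$ for large $n$. Hence $r_j(u)\geq S_j(u)E_j(D)$. Since $\bar G_j(u)=L_j(u)$, we obtain
$K_j(u)^2\lesssim\alpha R_j(u)$. Consequently
\[
w_n\lesssim\alpha\sum_j\{t_j^++\Lambda_j(t_j^+)+k_n\}\lesssim\alpha\log n=O(\ell^{1/2}).
\]

Along any sequence of distributions in the corresponding neighborhoods, these order bounds persist,
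and the standard deviation of $\phi_s$ is at most $\{c_*+C\varepsilon+o(1)\}\ell$. By
Lemma~\ref{lem:upper}(b) and Lindeberg's theorem, $n^{1/2}(\psi_n-\psi')/\ell$ is tight, and each of
its subsequential limits is a centered normal distribution with standard deviation at most
$c_*+C\varepsilon$. This proves the upper bound. \qed

\end{document}
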